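\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb,bm,geometry,enumitem,hyperref}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LS}{\mathrm{LS}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}{Assumption}

\title{Uniform log-Sobolev inequalities for mean field particles, one particle at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
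In \cite{M}, P. Monmarché obtained log-Sobolev inequalities, uniform in the number of particles, for mean field Gibbs measures whose energy is semi-convex in the flat sense. We give a short and self-contained proof. Its core is an inequality between three measures on $\R^d$, which follows from Talagrand's inequality by completing a square. The admissible amount of concavity in the defective inequality is doubled, and becomes optimal. Applied along the Brenier map, the same inequality also treats semi-convex energies with no auxiliary cost. When the one-particle conditional laws satisfy a log-Sobolev inequality, it gives the tight inequality in a single step, with an asymptotically sharp constant.
\end{abstract}

\section{Settings and results}

\subsection{Notations}

Let $\cP_2(\R^d)$ be the space of probability measures with a finite second moment, equipped with the Wasserstein distance $\cW_2$. Measures are identified with their Lebesgue densities. For $\bx\in(\R^d)^N$ we set $\mu_{\bx}=\frac1N\sum_i\delta_{x_i}$ and $\bx_{\neq i}=(x_j)_{j\neq i}$, and $\bx^{i,z}$ is the vector obtained from $\bx$ by replacing $x_i$ with $z$. An energy $F:\cP_2(\R^d)\to\R$ defines
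\[
U_N(\bx)=NF(\mu_{\bx})\,,\qquad Z_N=\int e^{-U_N}\,,\qquad m_*^N=\frac{e^{-U_N}}{Z_N}\,.
\]
The \emph{conditional laws} of $m_*^N$ are the probability densities proportional to $z\mapsto e^{-U_N(\bx^{i,z})}$. We write
\[
H(\nu)=\int\nu\ln\nu\,,\qquad \cH(\nu|\mu)=\int\ln\frac{\dd\nu}{\dd\mu}\,\dd\nu\,,\qquad \cI(\nu|\mu)=\int\Big|\na\ln\frac{\dd\nu}{\dd\mu}\Big|^2\dd\nu\,,
\]
and $\cF=F+H$ for the free energy.

A Poincaré inequality with constant $r$ for $\mu$ is the bound $r\Var_\mu(f)\leqslant\int|\na f|^2\dd\mu$ for $f\in C^1_b$. By $\LS(r,D)$ we mean the defective log-Sobolev inequality
\[
\cH(\nu|\mu)\leqslant\frac1{2r}\,\cI(\nu|\mu)+D\qquad\text{whenever }\frac{\dd\nu}{\dd\mu}\in C^1_b\,.
\]
The case $D=0$ is the log-Sobolev inequality (LSI) with constant $r$. Call $\nu$ \emph{regular} if its density is the square of a compactly supported $C^1$ function. All our reference measures $\mu$ have positive $C^1$ densities, so by a cut-off and Fatou's lemma it suffices to check $\LS(r,D)$ for regular $\nu$.

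\subsection{Motivations and related works}

\paragraph{General bibliography.} An LSI for $m_*^N$ with a constant independent of $N$ means that the Langevin particle system relaxes in entropy at a rate independent of its size. We refer to \cite{BGL} for the general theory and to \cite{DGPS} for the links with phase transitions and propagation of chaos. Criteria based on conditional laws are classical for spin systems \cite{Le,OR,Ma}, and such criteria were applied to mean field models in \cite{GLWZ}. For the LSI they require a weak interaction, whatever its sign.

\paragraph{Specific recent works.} For flat-convex energies, S. Wang \cite{W} proved a uniform LSI by combining a Poincaré inequality with a defective LSI extracted from the work of Chen, Ren and Wang \cite{CRW}. Another proof, under more structural assumptions, is in \cite{CNZ}. Nitanda et al.\ \cite{Ni} derived a defective LSI directly from the conditional laws, for flat-convex energies with a conditional LSI and a bounded one-particle Taylor remainder. Monmarché \cite{M} extended Wang's argument to semi-convex energies, again using the estimates of \cite{CRW}. His result is the subject of this note.

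Later works deal with pair interactions \cite{BBD,W2}, with a concave part depending on finitely many moments \cite{M2} (the flat-convex theorem is an input there), and with the exact limit of the constant for pair interactions on the torus \cite{DGR}. Their settings do not contain that of \cite{M}.

\paragraph{The present proof.} The argument of \cite{CRW,W,M} compares the conditional law of one particle with $m_\infty$, a minimizer of $\cF$, through a reference measure $q$. It discards the term $\cH(m_\infty|q)$. The Wasserstein errors, which come from the concavity and from two changes of measure, must then be estimated on $\R^{dN}$ and reabsorbed through a comparison of free energies. We keep that term, and it pays for these errors directly in $\R^d$ (Lemmas~\ref{lem:three} and~\ref{lem:one}). The reabsorption and its auxiliary parameters disappear. Moreover, $m_\infty$ can now be replaced by any measure, which makes it possible to aim at $m_*^N$ itself.

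The following ingredients are borrowed.
\begin{itemize}
\item Conditioning on all particles but one and linearizing $F$ at $\mu_{\bx}$ is the starting point of \cite{CRW}; see also \cite{Ni}. Step 1 of Section~\ref{sec:defective} is the argument of \cite[Section 3.1]{M}.
\item The integration by parts in Section~\ref{sec:Poincare} is that of \cite{Le,GLWZ,W}.
\item Deriving an LSI from the Jacobian equation of the Brenier map is due to Cordero-Erausquin \cite{CE}. Moving one coordinate at a time along a transport map is an idea of Ascolani, Lavenant and Zanella \cite{ALZ}, who use triangular maps and log-concave targets.
\end{itemize}
In Section~\ref{sec:direct} we observe that, by Fischer's determinant inequality, the last idea also works for the optimal map. We do not know an earlier use of this fact.

\subsection{Results}

Both assumptions below are those of \cite{M}.

\begin{assu}\label{assu:P}\
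\begin{enumerate}[label=(\roman*)]
\item $Z_N<\infty$, and $\cF$ attains a finite minimum at some $m_\infty\in\cP_2(\R^d)$.
\item For some $\lambda\geqslant0$, all $\mu,\nu\in\cP_2(\R^d)$ and all $t\in[0,1]$,
\begin{equation}\label{eq:semi}
F(t\mu+(1-t)\nu)\leqslant tF(\mu)+(1-t)F(\nu)+t(1-t)\frac\lambda2\cW_2^2(\nu,\mu)\,.
\end{equation}
\item $F$ has jointly continuous flat derivatives $V_\mu(x):=\frac{\delta F}{\delta m}(\mu,x)$ and $\frac{\delta^2F}{\delta m^2}(\mu,x,x')$, of class $C^2$ in space.
\item The operator norm of $\na^2_{x,x'}\frac{\delta^2F}{\delta m^2}$ is everywhere at most $M$.
\item Every conditional law of $m_*^N$ satisfies a Poincaré inequality with constant $\rho_N>0$.
\end{enumerate}
\end{assu}

Flat derivatives are taken in the sense of \cite[Chapter 5]{CD}, so $V_\mu$ grows at most quadratically, uniformly for $\mu$ in bounded sets. As in \cite{W,M}, the regularity in (iii) is understood to make $U_N$ of class $C^2$, with $\na_iU_N(\bx)=\na V_{\mu_{\bx}}(x_i)$.

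\begin{thm}\label{thm:P}
Under Assumption~\ref{assu:P}, if $\gamma_N:=\rho_N-\lambda-M/N>0$, then $\gamma_N$ is a Poincaré constant for $m_*^N$.
\end{thm}

\begin{assu}\label{assu:LS}\
\begin{enumerate}[label=(\roman*)]
\item Inequality \eqref{eq:semi} also holds with a cost $\cC(\nu,\mu)\geqslant0$ in place of $\frac\lambda2\cW_2^2(\nu,\mu)$. There are $\lambda'\geqslant0$ and numbers $\alpha_N>0$ such that, for all $\nu\in\cP_2(\R^{dN})$,
\begin{equation}\label{eq:cost}
N\int\cC(\mu_{\bx},m_\infty)\,\nu(\dd\bx)\leqslant\lambda'\,\cW_2^2(\nu,m_\infty^{\otimes N})+\alpha_N\,.
\end{equation}
\item For some $\rho>0$, all the probability measures $\hat\mu\propto e^{-V_\mu}$, $\mu\in\cP_2(\R^d)$, satisfy an LSI with constant $\rho$.
\end{enumerate}
\end{assu}

\begin{thm}\label{thm:def}
Under Assumptions~\ref{assu:P} and~\ref{assu:LS}, set
\[
r_N=\rho-2\lambda'-\frac{11M}N\,,\qquad D_N=2\alpha_N+\frac{5Md}{2\rho}\,.
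\]
If $r_N>0$, then $m_*^N$ satisfies $\LS(r_N,D_N)$.
\end{thm}

By Rothaus' classical tightening \cite[Proposition 5.1.3]{BGL}, $\LS(r,D)$ and a Poincaré inequality with constant $\gamma$ imply an LSI with constant
\begin{equation}\label{eq:tight}
\Big(\frac1r+\frac{1+D/2}\gamma\Big)^{-1}.
\end{equation}
The two theorems therefore give the main result.

\begin{cor}\label{cor:LSI}
Under Assumptions~\ref{assu:P} and~\ref{assu:LS}, if $r_N>0$ and $\gamma_N>0$, then $m_*^N$ satisfies an LSI with constant
\[
\rho_{N,*}=\Big(\frac1{r_N}+\frac{1+D_N/2}{\gamma_N}\Big)^{-1}.
\]
Hence, if $2\lambda'<\rho$ and $\lambda<\liminf\rho_N$, then $\rho_{N,*}\geqslant c/(1+\alpha_N)$ for some $c>0$ and all large $N$.
\end{cor}

These are the three results of \cite{M}, with the condition $4\lambda'<\rho$ relaxed to $2\lambda'<\rho$. The log-Sobolev constants printed in \cite{M} need two corrections, and ours are at least as good as the corrected ones; see Section~\ref{sec:compare}.

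The same lemmas give a further result, in which the cost $\cC$ and the minimizer $m_\infty$ play no role.

\begin{thm}\label{thm:direct}
Let Assumption~\ref{assu:P} hold.
\begin{enumerate}[label=(\roman*)]
\item If every conditional law satisfies an LSI with constant $\sigma_N>\lambda+M/N$, then $m_*^N$ satisfies an LSI with constant $\sigma_N-\lambda-M/N$.
\item If Assumption~\ref{assu:LS}(ii) holds and $\rho>\lambda+10M/N$, then $m_*^N$ satisfies
\[
\LS\big(\rho-\lambda-10M/N,\;Md/\rho\big)\,.
\]
\end{enumerate}
\end{thm}

The proof of (i) uses no defective inequality, no Poincaré inequality for $m_*^N$ and no tightening. Theorem~\ref{thm:direct} does not contain Corollary~\ref{cor:LSI}, whose hypotheses allow $\rho\leqslant\lambda<\rho_N$. It is not used in the proof of that corollary, which is complete at the end of Section~\ref{sec:defective}.

\subsection{Discussion and examples}

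\subsubsection{Comparison with the original constants}\label{sec:compare}

We refer to the September 2024 version of \cite{M}. For $\varepsilon\in(0,1)$, put
\[
u=\frac M{N\rho}\,,\qquad t=\frac{2\lambda'}\rho+8u+\frac{3Nu^2}\varepsilon\,,\qquad\beta=\frac t{1-t}\,.
\]
The conditions $4\lambda'<\rho$ and $N>N_0$ of \cite[Theorem 2]{M} amount to $t<1/2$. Its conclusion reads $\LS(2\bar r,\bar D)$, where
\[
\bar r=(1-\varepsilon)(1-\beta)\rho\,,\qquad\bar D=\frac1{1-\beta}\Big(2\alpha_N+\frac{Md}\rho\Big(\frac52+\frac{3M}{4\rho\varepsilon}\Big)\Big)\,.
\]
The factor $2$ in front of $\bar r$ comes from the different normalization of the LSI in \cite{CRW}, and has to be removed. Indeed, for $F(\mu)=\frac12\int|x|^2\dd\mu$ we have $\bar r=1-\varepsilon$, while translations show that the standard Gaussian measure satisfies no $\LS(r,D)$ with $r>1$.

The corrected statement $\LS(\bar r,\bar D)$ follows from Theorem~\ref{thm:def} for all admissible $N$ and $\varepsilon$. Clearly $D_N\leqslant\bar D$. Since $\beta=t+\beta t$ and $3u^2/\varepsilon+\varepsilon\geqslant3u$,
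\begin{align*}
1-\frac{\bar r}\rho=t+\beta t+(1-\beta)\varepsilon
&\geqslant\frac{2\lambda'}\rho+8u+8\beta u+(1-\beta)\Big(\frac{3u^2}\varepsilon+\varepsilon\Big)\\
&\geqslant\frac{2\lambda'}\rho+11u\,,
\end{align*}
that is, $r_N\geqslant\bar r>0$.

The second correction concerns the explicit formula in \cite[Corollary 3]{M}. It relies on \cite[Proposition 5]{W} (August 2024 version), which is \eqref{eq:tight} with $D/2$ in place of $1+D/2$. That rule is not valid in general. The even mixture of $\mathcal N(-L,1)$ and $\mathcal N(L,1)$ satisfies $\LS(1,\ln2)$, by the Gaussian LSI on each component, and its optimal Poincaré constant $\gamma$ tends to $0$ as $L\to\infty$. The rule would give it the LSI constant $\gamma/(\gamma+\frac12\ln2)>\gamma$, which is impossible. We therefore use \eqref{eq:tight} and do not claim the printed formula. Our $\rho_{N,*}$ is at least the value of \eqref{eq:tight} at $(\bar r,\bar D,\gamma_N)$. Neither correction affects the bound $c/(1+\alpha_N)$.

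\subsubsection{Sharpness}

Take the Gaussian model of \cite{GLWZ,M}: $d=1$ and $F(\mu)=\frac12\int x^2\dd\mu-\frac\theta2(\int x\,\dd\mu)^2$ with $0<\theta<1$. The best rate for $m_*^N$, with or without a defect, is $1-\theta$. Here $\rho=1$, $\lambda=M=\theta$ and $\sigma_N=1-\theta/N$, so Theorem~\ref{thm:direct}(i) gives $1-\theta-2\theta/N$. For $\cC(\nu,\mu)=\frac\theta2(\int x\,\dd(\nu-\mu))^2$, the left side of \eqref{eq:cost} is at most $\frac\theta2(\cW_2(\nu,m_\infty^{\otimes N})+1)^2$. Every $\lambda'>\theta/2$ is thus admissible, and the limiting rate $\rho-2\lambda'$ of Theorem~\ref{thm:def} cannot be improved.

\subsubsection{Dispensing with the cost}

From semi-convexity alone, \cite[Section 1.4.2]{M} obtains an LSI constant of order $N^{-1+2/d}$. Theorem~\ref{thm:direct}(ii), Theorem~\ref{thm:P} and \eqref{eq:tight} give a constant independent of $N$ as soon as $\lambda<\min(\rho,\liminf\rho_N)$. In the examples of \cite[Sections 1.4.3 and 1.4.4]{M}, the conditional laws satisfy a uniform LSI by the perturbation arguments given there, so Theorem~\ref{thm:direct}(i) treats them in one step when the concave part is small.

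In fact, for large $N$, Assumptions~\ref{assu:P} and~\ref{assu:LS}(ii) always provide a conditional LSI. Lemma~\ref{lem:one} with $k=0$ and $b=p$, followed by \eqref{eq:tight} in $\R^d$, gives
\[
\frac1{\sigma_N}=\frac1{\rho-9M/N}+\frac1{\rho_N}\Big(1+\frac{Md}{2N\rho}\Big)\,.
\]
In the flat-convex setting of \cite{W}, where $\lambda=0$ and $\rho_N=\rho$, the constant of Theorem~\ref{thm:direct}(i) then tends to $\rho/2$. This limit does not deteriorate with $d$, which answers one of the questions in \cite[Remark 1]{W}.

\section{Poincaré inequality}\label{sec:Poincare}

From now on Assumption~\ref{assu:P} holds, and we set $\eta=M/N$ and $\kappa=\lambda+\eta$. The first lemma compares moving all the particles with moving each one separately. It serves in all three theorems.

\begin{lem}\label{lem:energy}
Let $\bx,\by\in\R^{dN}$. For each $i$, the function $g(z)=U_N(\bx^{i,z})-V_{\mu_{\bx}}(z)$ satisfies
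\begin{equation}\label{eq:g}
|\na g(z)|\leqslant\eta|z-x_i|\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:E1}
U_N(\bx)-U_N(\by)\leqslant\sum_{i=1}^N\Big[U_N(\bx)-U_N(\bx^{i,y_i})+\frac\kappa2|x_i-y_i|^2\Big]
\end{equation}
and, under Assumption~\ref{assu:LS}(i),
\begin{multline}\label{eq:E2}
U_N(\bx)-NF(m_\infty)\leqslant\sum_{i=1}^N\int\Big[U_N(\bx)-U_N(\bx^{i,z})+\frac\eta2|x_i-z|^2\Big]m_\infty(\dd z)\\
+N\cC(\mu_{\bx},m_\infty)\,.
\end{multline}
\end{lem}

\begin{proof}
Let $\mu_s=\mu_{\bx}+\frac sN(\delta_z-\delta_{x_i})$. By Assumption~\ref{assu:P}(iv), the function
\[
V_{\mu_1}-V_{\mu_0}=\frac1N\int_0^1\Big[\frac{\delta^2F}{\delta m^2}(\mu_s,\cdot,z)-\frac{\delta^2F}{\delta m^2}(\mu_s,\cdot,x_i)\Big]\dd s
\]
is $\eta|z-x_i|$-Lipschitz. Its gradient at $z$ is $\na g(z)$, which proves \eqref{eq:g}. Integrating \eqref{eq:g} from $x_i$ to $z$,
\begin{equation}\label{eq:move}
V_{\mu_{\bx}}(x_i)-V_{\mu_{\bx}}(z)\leqslant U_N(\bx)-U_N(\bx^{i,z})+\frac\eta2|x_i-z|^2\,.
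\end{equation}
Differentiating the semi-convexity inequalities at $t=0$ or $t=1$ gives
\begin{equation}\label{eq:tangent}
F(\mu)-F(\mu')\leqslant\int V_\mu\,\dd(\mu-\mu')+C\,,
\end{equation}
where $C=\frac\lambda2\cW_2^2(\mu,\mu')$ or, under Assumption~\ref{assu:LS}(i), $C$ is either of $\cC(\mu,\mu')$ and $\cC(\mu',\mu)$. Take $\mu=\mu_{\bx}$, multiply by $N$ and insert \eqref{eq:move}. The choice $\mu'=m_\infty$ gives \eqref{eq:E2}. The choice $\mu'=\mu_{\by}$ gives \eqref{eq:E1}, since $N\cW_2^2(\mu_{\bx},\mu_{\by})\leqslant|\bx-\by|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:P}]
Take $\by=\bx+h\bv$ in \eqref{eq:E1}. The terms of order $h$ cancel, and those of order $h^2$ give
\begin{equation}\label{eq:offdiag}
\sum_{i\neq j}v_i\cdot\na^2_{ij}U_N(\bx)\,v_j\geqslant-\kappa|\bv|^2\,.
\end{equation}
Recall that a probability measure $\mu\propto e^{-U}$ satisfies a Poincaré inequality with constant $r>0$ if and only if $\int(\Delta f-\na U\cdot\na f)^2\dd\mu\geqslant r\int|\na f|^2\dd\mu$ for all $f\in C_c^\infty$ \cite[Proposition 4.8.3]{BGL}. Let $L_i=\Delta_i-\na_iU_N\cdot\na_i$. Applied to the conditional laws, this criterion gives
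\[
\int(L_if)^2\,\dd m_*^N\geqslant\rho_N\int|\na_if|^2\,\dd m_*^N\,.
\]
For $i\neq j$, integrating by parts in $x_i$ and then in $x_j$,
\[
\int L_if\,L_jf\,\dd m_*^N=\int\big(|\na^2_{ij}f|_{HS}^2+\na_if\cdot\na^2_{ij}U_N\na_jf\big)\,\dd m_*^N\,.
\]
Summing and using \eqref{eq:offdiag}, we get $\int(\sum_iL_if)^2\dd m_*^N\geqslant(\rho_N-\kappa)\int|\na f|^2\dd m_*^N$, which is the criterion for $m_*^N$.
\end{proof}

\section{Log-Sobolev inequality}

We use three classical consequences of an LSI with constant $r$ for a density $q$ on $\R^d$. The products $q^{\otimes N}$ satisfy the same LSI \cite{BGL}. The variance $\Var(q):=\min_c\int|z-c|^2q(\dd z)$ is at most $d/r$, by the Poincaré inequality. Talagrand's inequality $\frac r2\cW_2^2(\cdot,q)\leqslant\cH(\cdot|q)$ holds \cite{OV,BoGL}.

\subsection{Entropy inequalities}

In this subsection $a$ is a regular probability measure on $\R^d$, $b\in\cP_2(\R^d)$ is arbitrary, and $k\geqslant0$. The quantity to be bounded is
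\[
\Phi_k(a,b|q)=\cH(a|q)-\cH(b|q)+\frac k2\cW_2^2(a,b)\in[-\infty,\infty)\,.
\]

\begin{lem}\label{lem:three}
Let $q$ be a positive $C^1$ density satisfying an LSI with constant $r>k$, and let $S=\cW_2(a,q)+\cW_2(q,b)$. Then
\[
\Phi_k(a,b|q)\leqslant\cH(a|q)-\cH(b|q)+\frac k2S^2\leqslant\frac{\cI(a|q)}{2(r-k)}\,.
\]
\end{lem}

\begin{proof}
The first bound is the triangle inequality. For real $v,w$ we have $k(v+w)^2\leqslant\frac{kr}{r-k}v^2+rw^2$, the difference being $(kv-(r-k)w)^2/(r-k)$. By Talagrand's inequality,
\[
\frac k2S^2\leqslant\frac k{r-k}\cH(a|q)+\cH(b|q)\,.
\]
The middle expression is thus at most $\frac r{r-k}\cH(a|q)$, and the LSI finishes the proof.
\end{proof}

The conditional laws are not assumed to satisfy an LSI, but by \eqref{eq:g} they are close to measures which do. A small increase of $k$ covers the difference.

\begin{lem}\label{lem:one}
Under Assumption~\ref{assu:LS}(ii), if $r:=\rho-k-9\eta>0$, then every conditional law $p$ of $m_*^N$ satisfies
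\[
\Phi_k(a,b|p)\leqslant\frac{\cI(a|p)}{2r}+\frac{\eta d}\rho\,.
\]
\end{lem}

\begin{proof}
The law $p(z)\propto e^{-U_N(\bx^{i,z})}$ does not depend on $x_i$, so we may take $x_i$ to be the mean of $a$. Then $p\propto e^{-g}q$, with $q=\hat\mu_{\bx}$ and $g$ as in Lemma~\ref{lem:energy}. Put $s^2=\Var(a)$ and $w=\cW_2(a,b)$. By \eqref{eq:g},
\[
\sqrt{\cI(a|q)}\leqslant\sqrt{\cI(a|p)}+\eta s\,,\qquad\int g\,\dd(a-b)\leqslant\eta sw+\frac\eta2w^2\,.
\]
The second bound is obtained by integrating $g(z)-g(z')\leqslant\eta|z-x_i||z-z'|+\frac\eta2|z-z'|^2$ against an optimal coupling of $a$ and $b$. Lemma~\ref{lem:three}, with $k+8\eta$ in place of $k$, and then the Cauchy--Schwarz inequality give
\begin{align*}
\cH(a|p)-\cH(b|p)+\frac{k+8\eta}2S^2
&\leqslant\frac{\big(\sqrt{\cI(a|p)}+\eta s\big)^2}{2(r+\eta)}+\int g\,\dd(a-b)\\
&\leqslant\frac{\cI(a|p)}{2r}+\frac\eta2(s+w)^2\,.
\end{align*}
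Finally $w\leqslant S$ and $s\leqslant\cW_2(a,q)+\sqrt{\Var(q)}\leqslant S+\sqrt{d/\rho}$, so the last term is at most $4\eta S^2+\eta d/\rho$.
\end{proof}

\subsection{Defective log-Sobolev inequality}\label{sec:defective}

For the rest of the paper, fix a regular $\nu$ on $\R^{dN}$ and $\bX\sim\nu$. Let $a_i$ be the law of $X_i$ given $\bX_{\neq i}$, which is almost surely regular, and let $p_i(z)\propto e^{-U_N(\bX^{i,z})}$. From the definitions,
\begin{equation}\label{eq:Fisher}
\sum_{i=1}^N\E\,\cI(a_i|p_i)=\cI(\nu|m_*^N)
\end{equation}
and, for $b\in\cP_2(\R^d)$,
\begin{equation}\label{eq:local}
\cH(a_i|p_i)-\cH(b|p_i)=H(a_i)-H(b)+\int U_N(\bX^{i,z})\,(a_i-b)(\dd z)\,.
\end{equation}
Write $\cF^N(\nu)=\int U_N\,\dd\nu+H(\nu)=\cH(\nu|m_*^N)-\ln Z_N$. Let $\nu_n$ be $m_*^N$ conditioned on the ball of radius $n$. Since $\cH(\nu_n|m_*^N)\to0$,
\begin{equation}\label{eq:limit}
\cH(\nu|m_*^N)=\lim_{n\to\infty}\big[\cF^N(\nu)-\cF^N(\nu_n)\big]\,.
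\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:def}]
We abbreviate $m=m_\infty$ and compare both terms of \eqref{eq:limit} with $N\cF(m)$.

\emph{Step 1: lower bound.} Minimality of $m$ on the segment from $m$ to $\hat m$, together with the convexity of $H$, gives
\[
0\leqslant\int V_m\,\dd(\hat m-m)+H(\hat m)-H(m)=-\cH(m|\hat m)\,.
\]
So $m=\hat m\propto e^{-V_m}$, and $m^{\otimes N}$ satisfies Talagrand's inequality with constant $\rho\geqslant2\lambda'$. Using \eqref{eq:tangent} with $(\mu,\mu')=(m,\mu_{\bx})$, and then \eqref{eq:cost},
\begin{equation}\label{eq:lower}
\cF^N(\nu_n)-N\cF(m)\geqslant\cH(\nu_n|m^{\otimes N})-\lambda'\cW_2^2(\nu_n,m^{\otimes N})-\alpha_N\geqslant-\alpha_N\,.
\end{equation}

\emph{Step 2: upper bound.} We have the standard tensorization inequalities
\begin{equation}\label{eq:tensor}
H(\nu)\leqslant\sum_i\E\,H(a_i)\,,\qquad\cW_2^2(\nu,m^{\otimes N})\leqslant\sum_i\E\,\cW_2^2(a_i,m)\,.
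\end{equation}
Indeed, both hold with $a_i$ replaced by the law of $X_i$ given $X_1,\dots,X_{i-1}$: the first by the chain rule, the second by coupling these laws optimally with $m$ one after the other (Marton's coupling). That law is a conditional expectation of $a_i$, and $H$ and $\cW_2^2(\cdot,m)$ are convex, so Jensen's inequality gives \eqref{eq:tensor}. Moreover, with $c$ the mean of $m$,
\[
\iint|z-z'|^2a_i(\dd z)\,m(\dd z')=\int|z-c|^2a_i(\dd z)+\Var(m)\leqslant2\cW_2^2(a_i,m)+\frac{3d}\rho\,.
\]
Now integrate \eqref{eq:E2} against $\nu$ and add $H(\nu)-NH(m)$. By the last bound, \eqref{eq:cost}, \eqref{eq:local} and \eqref{eq:tensor},
\[
\cF^N(\nu)-N\cF(m)\leqslant\sum_i\E\,\Phi_{2\lambda'+2\eta}(a_i,m|p_i)+\frac{3Md}{2\rho}+\alpha_N\,.
\]
By Lemma~\ref{lem:one} and \eqref{eq:Fisher}, the sum is at most $\cI(\nu|m_*^N)/(2r_N)+Md/\rho$. Subtracting \eqref{eq:lower} and using \eqref{eq:limit}, we obtain $\LS(r_N,D_N)$.
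\end{proof}

\subsection{Direct comparison with the Gibbs measure}\label{sec:direct}

The only reason to go through $m_\infty^{\otimes N}$ was that \eqref{eq:tensor} needs a product target. The next lemma replaces \eqref{eq:tensor} for the target $\nu_n$. It rests on three classical facts.
\begin{itemize}
\item \emph{Brenier's theorem} \cite{Br}. Any compactly supported probability density on $\R^\ell$ is sent to any other by the gradient of a convex function $\R^\ell\to\R$. The gradient of a convex function is a $\cW_2$-optimal map between a density and its image.
\item \emph{The Jacobian equation} (\cite[Theorem 4.4]{Mc}, \cite[Section 5.5]{AGS}). A convex $\psi:\R^\ell\to\R$ has a second order Taylor expansion almost everywhere, which defines $\na^2\psi$. The image $\mu'$ of a probability density $\mu$ under $\na\psi$ has a density if and only if $\det\na^2\psi>0$ $\mu$-almost everywhere. In that case $\mu=\mu'(\na\psi)\det\na^2\psi$, $\mu$-almost everywhere.
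\item \emph{Fischer's inequality} \cite[Section 7.8]{HJ}. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks.
\end{itemize}

\begin{lem}\label{lem:Brenier}
Let $\varphi$ be convex and such that $\bY=\na\varphi(\bX)$ has law $\nu_n$. Let $b_i$ be the law of $Y_i$ given $\bX_{\neq i}$. Then
\[
\E|X_i-Y_i|^2=\E\,\cW_2^2(a_i,b_i)\,,\qquad H(\nu)-H(\nu_n)\leqslant\sum_i\E\big[H(a_i)-H(b_i)\big]\,.
\]
\end{lem}

\begin{proof}
Given $\bX_{\neq i}$, the function $\psi_i(z)=\varphi(\bX^{i,z})$ is convex and its gradient sends $a_i$ to $b_i$. This map is therefore optimal, which is the first claim.

Since $\nu_n$ has a density, $\na^2\varphi(\bX)$ is almost surely positive definite. Restricting the Taylor expansion of $\varphi$ shows that its $i$-th diagonal block is $\na^2\psi_i(X_i)$. In particular $b_i$ has a density. The Jacobian equations for $\varphi$ and the $\psi_i$, with Fischer's inequality, give almost surely
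\[
\frac{\nu(\bX)}{\nu_n(\bY)}=\det\na^2\varphi(\bX)\leqslant\prod_{i=1}^N\det\na^2\psi_i(X_i)=\prod_{i=1}^N\frac{a_i(X_i)}{b_i(Y_i)}\,.
\]
Take logarithms and expectations. This is legitimate: $\ln\nu(\bX)$, $\ln\nu_n(\bY)$ and $\ln a_i(X_i)$ are integrable because $\nu$, its marginals and $\nu_n$ are bounded with compact support, and the negative part of $\ln b_i(Y_i)$ is integrable because $b_i$ is supported in a fixed ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Take the expectation of \eqref{eq:E1} at $(\bX,\bY)$. By Lemma~\ref{lem:Brenier} and \eqref{eq:local},
\[
\cF^N(\nu)-\cF^N(\nu_n)\leqslant\sum_i\E\,\Phi_\kappa(a_i,b_i|p_i)\,.
\]
In case (i) apply Lemma~\ref{lem:three} with $q=p_i$, and in case (ii) apply Lemma~\ref{lem:one}. By \eqref{eq:Fisher}, the right side is at most, respectively,
\[
\frac{\cI(\nu|m_*^N)}{2(\sigma_N-\kappa)}\qquad\text{and}\qquad\frac{\cI(\nu|m_*^N)}{2(\rho-\kappa-9\eta)}+\frac{Md}\rho\,.
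\]
Both claims now follow from \eqref{eq:limit}.
\end{proof}

\end{document}
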